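# How Well Can Text Classification Rules Be Induced? Nearly Tight Bounds for Problem MAX-F

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problem MAX-F asks for a rule of the form "accept a document if it contains some positive term and no negative term" with the largest F-measure on a training set of $n$ documents. Pietramala, Policicchio, Rullo and Sidhu stated that it is NP-hard. We study its approximability for any fixed F-measure that gives nonzero weight to both precision and recall. We prove that ratio $n^{1/2-\varepsilon}$ is NP-hard to achieve, and we give a deterministic polynomial-time algorithm with ratio $O(\sqrt{n\log\log\log n/\log n})$. We then assume that 3SAT with $m$ clauses has no randomized $2^{O(m^{1-\delta})}$-time algorithm for any $\delta>0$. Under this assumption the power of the logarithm is optimal too: ratio $\sqrt n/(\log n)^{1/2+\varepsilon}$ is impossible in polynomial time, even when an almost perfect rule exists. Finally, for $0<\rho<1/2$, ratio $O(n^\rho)$ is achievable in time $2^{n^{1-2\rho+o(1)}}$ times a polynomial in the vocabulary size, and under the same assumption the exponent $1-2\rho$ cannot be lowered.

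## 1 Introduction

A text classifier decides from the terms of a document whether the document belongs to a category. When people have to inspect the classifier, it is convenient to express it by rules.

The Olex learners [15, 17] use rules of the form

$$c \leftarrow \Big(\bigvee_{t\in Pos} t\in d\Big)\wedge\neg\Big(\bigvee_{t\in Neg} t\in d\Big),$$

where $c$ is a category, $d$ is a document, and $Pos$ and $Neg$ are sets of terms. Pietramala et al. [15] call MAX-F the problem of choosing these two sets so as to maximize the F-measure on the training set. Their Proposition 1 states that MAX-F is NP-hard, and they attack the problem with a genetic algorithm.

NP-hardness leaves open how close to the optimum an efficient learner can get. The strongest answer we know from the literature follows from work on agnostic learning [9] and excludes every constant ratio.

In this paper we determine the power of $n$ and the power of $\log n$ in the best ratio, each under a complexity assumption. Here $n$ is the number of training documents, and the weight $\alpha\in(0,1)$ of the F-measure is fixed.

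- Unless P = NP, no polynomial-time algorithm has ratio $n^{1/2-\varepsilon}$ for any $\varepsilon>0$ (Proposition 1).
- A deterministic polynomial-time algorithm has ratio $O(\sqrt{n\log\log\log n/\log n})$ (Proposition 2).
- Unless 3SAT with $m$ clauses can be decided in randomized time $2^{O(m^{1-\delta})}$ for some $\delta>0$, no polynomial-time algorithm has ratio $\sqrt n/(\log n)^{1/2+\varepsilon}$. This holds even if some rule with a single positive term has precision 1 and recall at least $0.99$ (Proposition 4).
- For $0<\rho<1/2$, ratio $O(n^\rho)$ can be reached in time $2^{n^{1-2\rho+o(1)}}$ times a polynomial in the vocabulary size. Under the same assumption on 3SAT, and for unrestricted vocabularies, the exponent $1-2\rho$ is optimal (Proposition 5).

The last two lower bounds cover randomized algorithms, so they also limit the worst-case guarantees of genetic search.

Section 2 states the problem and proves the NP-hardness result. Section 3 describes the algorithm, and Section 4 proves the nearly matching lower bound. Section 5 treats larger running times. Section 6 discusses earlier work and the origin of our techniques, and Section 7 concludes.

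## 2 Basic Definitions and Problem Statement

An instance consists of:

1. a finite *vocabulary* $V$;
2. a *training set* $TS$ of $n$ documents, each represented by the set of terms of $V$ that it contains (different documents may have the same representation);
3. a subset $TS_c$ of $p\ge1$ *positive* documents, the others being *negative*.

In [15] the vocabulary consists of the top-scoring terms of each category. Our instances fit that definition: take single words as terms, take $c$ and its complement as the categories, and set the cutoff high enough to retain every word. Terms that occur in no document play no role.

The classifier $\mathcal H_c(Pos,Neg)$ *accepts* $d$ if $d\cap Pos\neq\emptyset$ and $d\cap Neg=\emptyset$. If it accepts $a$ positive and $b$ negative documents, its precision is $a/(a+b)$, its recall is $a/p$, and its F-measure is

$$F=\frac{a}{(1-\alpha)p+\alpha(a+b)}. \tag{1}$$

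This quantity is nondecreasing in $a$ and nonincreasing in $b$. Throughout, $\alpha\in(0,1)$ is a fixed rational number, on which hidden constants may depend. We write $\log$ for the logarithm to base 2.

**PROBLEM MAX-F.** Given an instance, find $Pos,Neg\subseteq V$ with $Pos\ne\emptyset$ that maximize (1).

We denote the maximum by $OPT$. An algorithm has *ratio* $R$ if its output satisfies $F\ge OPT/R$. A randomized algorithm must achieve this with probability at least $2/3$.

Both of our reductions build every negative document by adding terms to a positive one. This prevents a classifier from separating the classes by means of $Pos$. Let $W$ be a finite set, and let $z_i,e_{ij}\subseteq W$ for $1\le i\le p$ and $1\le j\le r$. The *padded instance* has vocabulary $W\cup\{t_0\}$, where $t_0$ is a new term. Its positive and negative documents are, respectively,

$$d_i=z_i\cup\{t_0\}\qquad\text{and}\qquad d_{ij}=d_i\cup e_{ij}.$$

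Thus $n=p(r+1)$.

**Lemma 1.** The padded instance has the following properties.

(a) If $Y\subseteq W$ meets every $e_{ij}$ and is disjoint from $z_i$ for at least $\mu p>0$ indices $i$, then $\mathcal H_c(\{t_0\},Y)$ has precision 1, recall at least $\mu$, and $F\ge\mu$.

(b) Let $k,\beta>0$. Suppose that, whenever $Y\subseteq W$ is disjoint from $z_i$ for all $i$ in a set $A$ with $|A|>k$, at least $\beta|A|$ pairs $(i,j)$ with $i\in A$ satisfy $e_{ij}\cap Y=\emptyset$. Then

$$OPT\le\max\Big\{\frac{k}{(1-\alpha)p},\ \frac1{\alpha\beta}\Big\}.$$

*Proof.* In (a) we have $b=0$ and $\mu p\le a\le p$, so the claim follows from (1).

For (b), consider any classifier. If $t_0\in Neg$, then $F=0$. Otherwise let $Y=Neg$, and let $A$ be the set of indices of the accepted positive documents. If $|A|\le k$, then $F\le k/((1-\alpha)p)$. Suppose that $|A|>k$. If $i\in A$ and $e_{ij}\cap Y=\emptyset$, then $d_{ij}$ avoids $Neg$. It also meets $Pos$, since it contains $d_i$, so it is accepted. Hence $b\ge\beta a$, and $F\le a/(\alpha b)\le1/(\alpha\beta)$. ∎

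**Proposition 1.** For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate MAX-F with ratio $n^{1/2-\varepsilon}$.

*Proof.* We use Zuckerman's theorem [20]: for every $\delta\in(0,1/2)$, it is NP-hard to distinguish $\nu$-vertex graphs with an independent set of size at least $\nu^{1-\delta}$ from those with no independent set larger than $\nu^\delta$. Choose $\delta$ and an integer $s\ge1$ such that

$$\frac{1-2\delta}{2+2/s}>\frac12-\varepsilon .$$

Let $(W,E)$ be the given graph, where we may assume $E\neq\emptyset$. Put $p=\nu^s$, enumerate the $s$-tuples of vertices, and let $z_i$ be the set of entries of the $i$-th tuple. Put $r=p|E|$. For each $i$, let $e_{i1},\dots,e_{ir}$ list every edge $p$ times. The padded instance has $n=p(1+p|E|)\le p^{2+2/s}$ documents and is built in polynomial time.

*Completeness.* The complement of an independent set of size at least $\nu^{1-\delta}$ meets every edge and is disjoint from at least $p^{1-\delta}$ tuples. By Lemma 1(a), $OPT\ge p^{-\delta}$.

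*Soundness.* Suppose that no independent set is larger than $\nu^\delta$. If more than $p^\delta$ tuples avoid $Y$, then $|W\setminus Y|>\nu^\delta$, so some edge avoids $Y$. Lemma 1(b) applies with $k=p^\delta$ and $\beta=p$, and gives $OPT=O(p^{\delta-1})$.

The two cases differ by a factor $\Omega(p^{1-2\delta})$, which exceeds $n^{1/2-\varepsilon}$ for large $\nu$. ∎

This proof is independent of the argument in [15], which identifies with Knapsack the instances where $Neg=\emptyset$ and no two terms share a document. The values and costs of those instances are document counts bounded by $n$, so dynamic programming solves them in polynomial time. That argument therefore does not establish hardness, although Proposition 1 confirms its conclusion.

## 3 An Approximation Algorithm for MAX-F

When positive documents are frequent, the classifier $\mathcal H_c(V,\emptyset)$ already has a good ratio. When they are rare, we enumerate small sets of them and build a classifier around each set.

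Fix an optimal classifier $\mathcal H_c(Pos^\circ,Neg^\circ)$. Let $A^\circ$ and $B^\circ$ be the sets of positive and negative documents that it accepts, and let $a^\circ$ and $b^\circ$ be their sizes. We assume $a^\circ\ge1$, since otherwise $OPT=0$.

### 3.1 Candidate Classifiers

Let $S$ be a nonempty set of nonempty positive documents, and let $U(S)$ be the set of terms that occur in them. For $t\in U(S)$, define

$$cost_S(t)=|\{d\in TS\setminus TS_c:\ t\in d,\ d\subseteq U(S)\}|.$$

Let $Pos_S$ be a subset of $U(S)$ of minimum total cost among those that meet every document of $S$. Denote this minimum by $cost(S)$. The *candidate* for $S$ is

$$\mathcal H_S=\mathcal H_c(Pos_S,\ V\setminus U(S)).$$

It accepts every document of $S$ and at most $cost(S)$ negative documents.

The candidate can be computed in time $2^{|S|}\,\mathrm{poly}(n,|V|)$. Indeed, the minimum cost $\chi(S')$ of meeting all documents of $S'\subseteq S$ satisfies $\chi(\emptyset)=0$ and

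$$\chi(S')=\min_{t\in U(S')}\big(cost_S(t)+\chi(\{d\in S':t\notin d\})\big).$$

### 3.2 Isolating Positive Terms

The cost counts a negative document once for each chosen term it contains, so it may greatly exceed the number of false positives. The next lemma removes this overcounting by discarding some positive documents.

**Lemma 2.** Every set $A\subseteq A^\circ$ of size $g\ge1$ has a subset $S$ with

$$|S|\ge \frac{g}{32(1+\log g)}$$

such that $cost(S')\le64b^\circ$ for every nonempty $S'\subseteq S$.

*Proof.* Choose $P\subseteq Pos^\circ$ with $|P|\le g$ that meets every document of $A$. For some integer $i\ge 0$, the set

$$A'=\{d\in A:\ 2^i\le|d\cap P|<2^{i+1}\}$$

has at least $g/(1+\log g)$ members. Let $q=2^{-i-3}$. Independently, put each term of $P$ into a set $X$ with probability $q$, into a set $Y$ with probability $q$, and into neither otherwise. Define

$$S=\{d\in A':\ d\cap X\ne\emptyset,\ d\cap Y=\emptyset\},\qquad Z=\sum_{d\in B^\circ:\ d\cap Y=\emptyset}|d\cap X|.$$

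Let $d\in A'$ and $v=|d\cap P|$, so that $1/8\le vq<1/4$. Then

$$\Pr[d\in S]\ge vq(1-2q)^{v-1}\ge vq(1-2vq)\ge1/16.$$

Since $|S|\le|A'|$, it follows that $|S|\ge|A'|/32$ with probability at least $1/32$.

A document $d\in B^\circ$ with $|d\cap P|=v$ contributes $vq(1-q)^{v-1}$ to the expectation of $Z$. This is the probability of exactly one success in $v$ independent trials, so it is at most 1. By Markov's inequality, $Z>64b^\circ$ with probability at most $1/64$. We can therefore fix an outcome with $|S|\ge|A'|/32$ and $Z\le64b^\circ$.

Let $S'\subseteq S$ be nonempty. The set $X\cap U(S')$ meets every document of $S'$, and $U(S')$ is disjoint from $Y\cup Neg^\circ$. Hence a negative document that is contained in $U(S')$ and meets $X$ belongs to $B^\circ$ and avoids $Y$. The total cost of $X\cap U(S')$ is thus at most $Z$. ∎

### 3.3 The Algorithm

The algorithm is shown in Figure 1. The parameter $k$ controls its running time.

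> **Input:** an instance of MAX-F and an integer $k\ge4$.
> **Output:** a classifier for $c$.
>
> 1. Set $G=k\lceil\log k\rceil$.
> 2. If $p<G$, let $TS_c$ be the only block. Otherwise split $TS_c$ arbitrarily into blocks of size at least $G$ and less than $2G$.
> 3. For each block, and each set $S$ of between 1 and $k$ nonempty documents in that block, compute $\mathcal H_S$.
> 4. Among these candidates and $\mathcal H_c(V,\emptyset)$, return one with the largest F-measure.

**Fig. 1.** Approximation algorithm for category $c$

**Proposition 2.** The algorithm of Figure 1 runs in time $2^{O(k\log\log k)}\,\mathrm{poly}(n,|V|)$ and has ratio $O(\sqrt{n/k}+\log k)$. In particular, MAX-F has a deterministic polynomial-time algorithm with ratio

$$O\left(\sqrt{\frac{n\,\log\log\log n}{\log n}}\right).$$

*Proof.* A block has at most $(2eG/k)^k=2^{O(k\log\log k)}$ subsets of size at most $k$. This gives the running time.

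The classifier $\mathcal H_c(V,\emptyset)$ accepts all of $A^\circ$, so its F-measure is at least $a^\circ/n$. Since $OPT\le a^\circ/((1-\alpha)p)$, the ratio is at most

$$\frac{n}{(1-\alpha)p}. \tag{2}$$

By averaging, some block $B$ contains $g\ge a^\circ|B|/p$ documents of $A^\circ$. As $g<2G\le2k^2$, we have $1+\log g\le3\log k$. We also have $k\ge g/(96\log k)$. Apply Lemma 2 to $B\cap A^\circ$, and truncate the resulting set to $k$ documents if it is larger. We obtain a set $S$ examined in step 3 such that

$$\frac{g}{96\log k}\le|S|\le a^\circ\qquad\text{and}\qquad cost(S)\le64b^\circ.$$

By the monotonicity of (1), the F-measure of $\mathcal H_S$ is at least

$$\frac{|S|}{(1-\alpha)p+\alpha(|S|+64b^\circ)}\ \ge\ \frac{|S|}{64a^\circ}\,OPT.$$

The ratio is therefore $O(p\log k/|B|)$. If $p<G$, then $|B|=p$ and this is $O(\log k)$. Otherwise it is $O(p/k)$, and the smaller of this bound and (2) is at most their geometric mean, which is $O(\sqrt{n/k})$.

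For the last claim, take $k=\lfloor\log n/\log\log\log n\rfloor$ for large $n$. Then $k\log\log k=O(\log n)$. ∎

## 4 A Nearly Matching Lower Bound

Proposition 1 does not exclude an algorithm that saves a much higher power of $\log n$. To exclude it we use the following assumption.

**Hypothesis W.** There is no $\delta>0$ for which a bounded-error randomized algorithm decides 3SAT on formulas with $m$ clauses in time $2^{O(m^{1-\delta})}$.

This is a randomized assumption of the kind used under the names Weak ETH and SH (see [14]). We do not assume the stronger bound $2^{\Omega(m)}$ of the original Exponential Time Hypothesis.

Let $\varphi$ be a formula with $m$ clauses of at most three literals each, in which every variable occurs in at most three clauses. The usual replacement of each variable by a cycle of copies puts any 3CNF formula in this form, increasing the number of clauses by a constant factor. We assume throughout that $m$ is large.

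We encode a satisfying assignment of $\varphi$ by $\Theta(\sqrt m)$ overlapping pieces of total length $O(m\log m)$. If $\varphi$ is unsatisfiable, even a long list of proposed pieces usually fails a local consistency check. Negative documents will represent these checks, and positive documents will limit the length of the list.

### 4.1 Row and Column Equations

Let $K=9\lceil\sqrt m\rceil$, and let $L$ be the power of two with $8K\le L<16K$. Let $\mathbb F$ be the field with $L$ elements, and fix $I\subseteq\mathbb F$ with $|I|=K$. For a matrix $X$, we write $X(i,I)$ for its row $i$ restricted to the columns in $I$, and $X(I,j)$ for its column $j$ restricted to the rows in $I$.

**Lemma 3.** One can compute in polynomial time polynomials $f_{i,s}$ and $f'_{i,s}$ over $\mathbb F$, for $i,s\in I$, of degree at most 3 in $K$ variables, with the following property. The formula $\varphi$ is satisfiable if and only if some $X\in\mathbb F^{I\times I}$ satisfies

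$$f_{i,s}(X(i,I))=0\quad\text{and}\quad f'_{i,s}(X(I,i))=0\qquad\text{for all } i,s\in I. \tag{3}$$

*Proof.* Split the clauses into at most $\lceil\sqrt m\rceil$ groups of at most $\lceil\sqrt m\rceil$ clauses. Each variable shares a group with fewer than $K$ other variables. We can thus greedily colour the variables with $K$ colours so that the variables of any one group have distinct colours. Index groups and colours by elements of $I$. Assign cell $(i,j)$ to the variable of colour $j$ that occurs in group $i$, if there is one.

For a clause in group $i$, form a product with one factor per literal. The factor is $X(i,j)-1$ for a positive literal and $X(i,j)$ for a negative literal, where $j$ is the colour of the variable. These products are the polynomials of row $i$.

All the cells of a variable lie in one column. The polynomials of that column include the differences between consecutive cells of the variable. Each row and each column receives at most $K$ polynomials in this way, and we pad with zero polynomials.

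A satisfying assignment gives a 0-1 solution of (3). Conversely, in any solution all the cells of a variable have the same value. Declare the variable true exactly when this value is 1. Every clause has a vanishing factor, and the corresponding literal is true. ∎

### 4.2 Encoding by Crosses

Regard polynomials in one variable as vectors indexed by $\mathbb F$. Let $C$ be the space of polynomials of degree less than $K$, and $D\supseteq C$ the space of those of degree at most $4(K-1)$. Let $D_0$ consist of the members of $D$ that vanish on $I$. Distinct members of $D$ agree at fewer than $L/2$ points.

Let $\lambda_i\in C$, for $i\in I$, be the Lagrange basis on $I$. Extend the polynomials of Lemma 3 to all $x\in\mathbb F$ by

$$f_{x,s}=\sum_{i\in I}\lambda_i(x)f_{i,s},\qquad f'_{x,s}=\sum_{i\in I}\lambda_i(x)f'_{i,s}.$$

If all rows and columns of a matrix $M\in\mathbb F^{\mathbb F\times\mathbb F}$ lie in $C$, then the functions

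$$x\mapsto f_{x,s}(M(x,I))\qquad\text{and}\qquad x\mapsto f'_{x,s}(M(I,x)) \tag{4}$$

belong to $D$. Indeed, they are linear combinations of products of at most four members of $C$.

Consider three matrices of unknowns $M,R,R'$, indexed by $\mathbb F\times\mathbb F$. A *cross at position $x$* is an assignment of values in $\mathbb F$ to row $x$ and column $x$ of all three matrices such that:

1. $M(x,\cdot)\in C$ and $M(\cdot,x)\in C$;
2. $R(\cdot,x)\in D_0$, and $R(x,y)=\sum_{s\in I}\lambda_s(y)f_{x,s}(M(x,I))$ for all $y$;
3. $R'(x,\cdot)\in D_0$, and $R'(y,x)=\sum_{s\in I}\lambda_s(y)f'_{x,s}(M(I,x))$ for all $y$.

Two crosses are *compatible* if they agree on every entry that both assign. A *family* is a set of pairwise compatible crosses. It has at most one cross at each position, and the set of its positions is its *support*.

**Lemma 4.**

(a) If $\varphi$ is satisfiable, some family has support $\mathbb F$.

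(b) If $\varphi$ is unsatisfiable, every family has fewer than $L/2$ members.

(c) If $w\ne w'$ are crosses at the same position, fewer than $L/2$ positions have a cross compatible with both.

*Proof.* (a) Interpolate a solution of (3) to a matrix $M$ whose rows and columns lie in $C$. The functions (4) then lie in $D_0$. Define $R$ and $R'$ by the formulas in conditions 2 and 3. The columns of $R$ and the rows of $R'$ are linear combinations of the functions (4), so they lie in $D_0$. The three matrices thus give a cross at every position, and these crosses are compatible.

(b) Suppose that a family has support $J$ with $|J|\ge L/2$. Restriction to $J$ is injective on $D$.

Consider one of the three matrices. Its assigned columns lie in a space $C_1$ and its assigned rows in a space $C_2$, where $(C_1,C_2)$ is $(C,C)$ for $M$, $(D_0,C)$ for $R$, and $(C,D_0)$ for $R'$. Let $N$ be its $J\times J$ submatrix. For $i=1,2$, choose a linear map $E_i:\mathbb F^J\to C_i$ such that $E_i(v|_J)=v$ for all $v\in C_i$.

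The matrix $E_1NE_2^{\mathsf T}$ has all its columns in $C_1$ and all its rows in $C_2$. The rows of $E_1N$ indexed by $J$ form $N$. Hence the rows of $E_1NE_2^{\mathsf T}$ indexed by $J$ form $NE_2^{\mathsf T}$, and these are the assigned rows. By symmetry, its columns indexed by $J$ are the assigned columns. Complete $M$, $R$ and $R'$ in this way.

For $s\in I$ and $x\in J$, condition 2 gives $R(x,s)=f_{x,s}(M(x,I))$. As functions of $x$, both sides lie in $D$, so they agree everywhere. Since $R(\cdot,s)\in D_0$, we obtain $f_{i,s}(M(i,I))=0$ for all $i\in I$. The same argument applied to $R'(s,\cdot)$ gives $f'_{i,s}(M(I,i))=0$. The $I\times I$ submatrix of $M$ therefore solves (3), and $\varphi$ is satisfiable.

(c) The crosses $w$ and $w'$ differ in one of their six vectors, all of which lie in $D$. A cross at $y$ compatible with both forces the two versions of this vector to agree at coordinate $y$. This happens for fewer than $L/2$ values of $y$. ∎

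### 4.3 Random Views

Let $h=10\log L$, and let $\theta$ be the power of two with $L^{-1/4}\le\theta<2L^{-1/4}$. A *random view* $T\subseteq\mathbb F$ is drawn as follows. Choose *seeds* $y_1,\dots,y_h$ independently and uniformly from $\mathbb F$. Independently, form a set $T'$ by including each position with probability $\theta$. Put

$$T=\begin{cases}\{y_1,\dots,y_h\}\cup T'&\text{if }|T'|\le4\theta L,\\ \{y_1,\dots,y_h\}&\text{otherwise.}\end{cases}$$

Every view has at most $u=\lceil h+8L^{3/4}\rceil$ positions. A set $\Lambda$ of crosses *explains* $T$ if it contains a family with support $T$.

**Lemma 5.** If $\varphi$ is unsatisfiable and $|\Lambda|\le L^4$, then $\Lambda$ explains a random view with probability at most $1/3$.

*Proof.* Call the seeds *separating* if, for any two distinct crosses of $\Lambda$ at a common position, some seed position has no cross compatible with both. By Lemma 4(c), the seeds fail to be separating with probability at most $|\Lambda|^22^{-h}\le L^{-2}$.

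Fix separating seeds. There are at most $L^{4h}$ tuples $(w_1,\dots,w_h)$ in which $w_i\in\Lambda$ has position $y_i$. Fix one such tuple. At each position $x$, at most one cross of $\Lambda$ is compatible with all of $w_1,\dots,w_h$. Call it $\psi(x)$ when it exists.

Form a graph on $\mathbb F$ in which distinct positions $x,x'$ are adjacent unless $\psi(x)$ and $\psi(x')$ both exist and are compatible. An independent set with at least two vertices yields a family. By Lemma 4(b), every independent set therefore has fewer than $L/2$ vertices. The vertices missed by a maximal matching are independent, so such a matching has at least $L/4$ edges. Consequently $T'$ is an independent set with probability at most

$$(1-\theta^2)^{L/4}\le e^{-\sqrt L/4}.$$

Now suppose that $\Lambda$ contains a family with support $\{y_1,\dots,y_h\}\cup T'$. Its crosses at the seeds form one of the tuples above. For that tuple, its cross at each $x\in T'$ must be $\psi(x)$, so $T'$ is independent in the corresponding graph.

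Finally, $\Pr[|T'|>4\theta L]\le1/4$ by Markov's inequality. Altogether, $\Lambda$ explains $T$ with probability at most

$$\tfrac14+L^{-2}+L^{4h}e^{-\sqrt L/4},$$

which is at most $1/3$ for large $L$. ∎

### 4.4 The Training Set

The following reduction does not depend on Hypothesis W. Put $\kappa=\max\{1/(1-\alpha),\,2/\alpha\}$.

**Proposition 3.** Fix $\eta\in(0,1)$. There is a randomized algorithm that, given $\varphi$ with $m$ sufficiently large and an integer $r$ with $(\log m)^2\le r\le2^m$, runs in time $\mathrm{poly}(r)\,2^{O(m^{0.9})}$ and outputs an instance of MAX-F with

$$n=\Theta(r^2m\log m)\qquad\text{and}\qquad|V|\le 2^{O(m^{0.9})}.$$

(a) If $\varphi$ is satisfiable, then with probability at least $7/8$ some classifier with one positive term has precision 1 and recall at least $1-\eta$. In that case $OPT\ge1-\eta$.

(b) If $\varphi$ is unsatisfiable, then with probability at least $7/8$ we have $OPT\le\kappa/r$.

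*Proof.* Let $\Gamma$ be the set of all crosses, and let $Q=8L\log L$. Since $|\Gamma|\le L^{6L+1}$, we have $|\Gamma|+1\le2^Q$. Let $\pi$ be the power of two with $\eta/(16L)<\pi\le\eta/(8L)$, and set

$$k=4Q/\pi+1=\Theta(m\log m),\qquad p=rk.$$

Let $W$ be the set of nonempty families with at most $u$ members. Then

$$|W|\le2^{Qu}=2^{O(L^{7/4}\log L)}\le2^{O(m^{0.9})}.$$

For $1\le i\le p$, form $\zeta_i\subseteq\Gamma$ by including each cross with probability $\pi$. For $1\le i\le p$ and $1\le j\le r$, draw a random view $T_{ij}$. All these choices are independent. Output the padded instance defined by

$$z_i=\{\sigma\in W:\ \sigma\cap\zeta_i\ne\emptyset\},\qquad e_{ij}=\{\sigma\in W:\ \sigma\text{ has support }T_{ij}\}.$$

It has $n=r(r+1)k$ documents. Enumerating $\Gamma$ and $W$ exhaustively takes time $2^{O(m^{0.9})}$, so the running time is as claimed.

*Completeness.* Let $\Phi$ be a family with support $\mathbb F$, and let $Y=\{\sigma\in W:\sigma\subseteq\Phi\}$. The set $Y$ meets every $e_{ij}$. It is disjoint from $z_i$ unless $\zeta_i$ meets $\Phi$, which has probability at most $L\pi\le\eta/8$. By Markov's inequality, with probability at least $7/8$ this happens for at most $\eta p$ indices $i$. Lemma 1(a) gives the claim.

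*Soundness.* Let $\ell=2\lceil\log p\rceil/\pi$. Since $\log p=O(m)=O(L^2)$, we have $\ell=O(L^3)$, and so $\ell\le L^4$. The number of subsets of $\Gamma$ with at most $\ell$ members is at most

$$2^{Q\ell}\le p^{4Q/\pi}=p^{k-1}.$$

We show that each of the following statements fails with probability at most $1/p$.

(i) No set of $\ell$ crosses is disjoint from $\zeta_i$ for $k$ different indices $i$.

(ii) If $\Lambda\subseteq\Gamma$ has at most $\ell$ members and $A\subseteq\{1,\dots,p\}$ has at least $k$ members, then $\Lambda$ explains $T_{ij}$ for at most half of the $r|A|$ pairs $(i,j)$ with $i\in A$.

A fixed set of $\ell$ crosses is disjoint from $\zeta_i$ with probability $(1-\pi)^\ell\le p^{-2}$. Hence (i) fails with probability at most $p^{k-1}\cdot p^k\cdot p^{-2k}=1/p$.

For fixed $\Lambda$ and $A$, Lemma 5 and Hoeffding's inequality bound the probability of violating (ii) by $e^{-r|A|/18}$. Since $\ln p=\ln r+O(\log m)$ and $r\ge(\log m)^2$, we have $r\ge54\ln p$ for large $m$. The bound is then at most $p^{-3|A|}$. Thus (ii) fails with probability at most

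$$\sum_{v=k}^{p}p^{k-1}\,p^{v}\,p^{-3v}\le p^{-k}\le 1/p.$$

Both statements therefore hold with probability at least $1-2/p\ge7/8$. Assume that they do. Let $Y\subseteq W$ be disjoint from $z_i$ for all $i\in A$, where $|A|>k$. Let $\Lambda$ be the union of the families in $Y$. Then $\Lambda$ is disjoint from $\zeta_i$ for every $i\in A$, so $|\Lambda|<\ell$ by (i).

If $Y$ meets $e_{ij}$, then $\Lambda$ explains $T_{ij}$. By (ii), at least $r|A|/2$ pairs $(i,j)$ with $i\in A$ satisfy $e_{ij}\cap Y=\emptyset$. Lemma 1(b), with $\beta=r/2$ and $k/p=1/r$, gives $OPT\le\kappa/r$. ∎

### 4.5 The Power of the Logarithm

**Proposition 4.** Assume Hypothesis W, and fix $\varepsilon>0$ and $\eta\in(0,1)$. No randomized polynomial-time algorithm approximates MAX-F with ratio

$$O\left(\frac{\sqrt n}{(\log n)^{1/2+\varepsilon}}\right).$$

This remains true on instances in which $|V|\le n$ and some classifier with one positive term has precision 1 and recall at least $1-\eta$.

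*Proof.* Suppose that such an algorithm exists. Choose a rational $\gamma\in(0.9,1)$ with $\gamma(1/2+\varepsilon)>1/2$, and apply Proposition 3 with $r=2^{\lceil m^\gamma\rceil}$. Then $\log n\ge m^\gamma$, and $|V|\le n$ for large $m$. On the resulting instance, the assumed ratio is

$$O\left(\frac{r\sqrt{m\log m}}{m^{\gamma(1/2+\varepsilon)}}\right)=o(r).$$

Run the algorithm up to its time bound, and declare $\varphi$ satisfiable exactly when it returns a classifier with $F>\kappa/r$.

If $\varphi$ is satisfiable, then with probability at least $\frac78\cdot\frac23=\frac7{12}$ the output has $F\ge(1-\eta)/o(r)$, which exceeds $\kappa/r$ for large $m$. If $\varphi$ is unsatisfiable, we declare it satisfiable with probability at most $1/8$. A constant number of repetitions gives a bounded-error algorithm for 3SAT. Its running time is $2^{O(m^\gamma)}$, contrary to Hypothesis W. ∎

## 5 Running Time vs. Approximation Ratio

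An iterative learner can be given more time in the hope of finding a better rule. The algorithm of Section 3 and the reduction of Section 4 also determine how much this can help in the worst case.

**Proposition 5.** Fix a rational $\rho\in(0,1/2)$.

(a) MAX-F can be approximated with ratio $O(n^\rho)$ in deterministic time $2^{O(n^{1-2\rho}\log\log n)}\,\mathrm{poly}(|V|)$.

(b) Assume Hypothesis W, and let $0<\varepsilon<1-2\rho$. No randomized algorithm achieves ratio $O(n^\rho)$ on all instances in time $2^{O(n^{1-2\rho-\varepsilon})}\,\mathrm{poly}(|V|)$.

*Proof.* For (a), apply Proposition 2 with $k=\lceil n^{1-2\rho}\rceil+3$.

For (b), let $\tau_0=\rho/(1-2\rho)$, so that $1+2\tau_0=1/(1-2\rho)$. A rational $\tau$ slightly larger than $\tau_0$ satisfies

$$\rho(1+2\tau)<\tau\qquad\text{and}\qquad(1+2\tau)(1-2\rho-\varepsilon)<1.$$

Apply Proposition 3 with $\eta=1/2$ and $r=\lceil m^\tau\rceil$, which gives $n=\Theta(m^{1+2\tau}\log m)$. The first inequality implies $n^\rho=o(r)$. An algorithm with ratio $O(n^\rho)$ therefore decides $\varphi$ by the test used in Proposition 4. By the second inequality and the bound $|V|\le2^{O(m^{0.9})}$, the total time is $2^{O(m^{1-\delta})}$ for some $\delta>0$. This contradicts Hypothesis W. ∎

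Unlike the instances of Proposition 4, those used in part (b) may have a vocabulary of size superpolynomial in $n$.

## 6 Relation to Other Work

The closest hardness result we know is due to Feldman, Guruswami, Raghavendra and Wu [9]. For every constant $\varepsilon>0$, it is NP-hard to find a halfspace that agrees with a $1/2+\varepsilon$ fraction of the examples, even when a conjunction agrees with a $1-\varepsilon$ fraction. Ghoshal and Saket [10] extend this to functions of constantly many halfspaces. The classifiers $\mathcal H_c(Pos,Neg)$ are halfspaces, so adding complementary terms and replicating the negative examples turns these results into hardness of every constant ratio for MAX-F. They cover richer hypotheses than ours, but their gaps are constant. Related minimization problems include Red-Blue Set Cover [6], its positive-negative variant [13], and rule selection [12]. These measure the number of errors, for which a ratio has a different meaning.

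Our algorithm uses the partitioning method for hereditary subset problems, for which see Halldórsson [11]. That method does not apply directly, because the positive terms still have to be chosen once the documents are fixed. Lemma 2 deals with this by sampling at a suitable scale, an idea taken from the isolation lemma of Valiant and Vazirani [19] and from the unique coverage algorithm of Demaine et al. [8].

The amplification by tuples in Proposition 1 and by random sets in Proposition 3 follows the graph-product approach of Berman and Schnitger [5]. Sections 4.1 and 4.2 adapt the standard algebraic construction of short probabilistically checkable proofs, in particular the use of bivariate polynomials by Polishchuk and Spielman [16] and of tensor codes with large queries by Ben-Sasson et al. [4]. Soundness against lists of labels goes back to Arora et al. [2]. In Lemma 5, the seeds select one member of a list as in the decoder of Sudan, Trevisan and Vadhan [18], and the matching argument is a form of birthday repetition [1].

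Trade-offs between time and ratio are known for Independent Set [3, 7]. There, ratio $R$ corresponds roughly to time $2^{n/R}$. For MAX-F, Proposition 5 gives roughly $2^{n/R^2}$.

## 7 Conclusions

For every fixed $\alpha\in(0,1)$, MAX-F can be approximated in polynomial time with ratio $\sqrt n/(\log n)^{1/2-o(1)}$. The power of $n$ is optimal unless P = NP. Under Hypothesis W the power of $\log n$ is optimal as well, even on training sets that admit an almost perfect rule, and so is the exponent $1-2\rho$ in the time needed for ratio $O(n^\rho)$.

These are worst-case results about the training set, and they are consistent with the good behaviour of Olex-GA on natural corpora [15]. Our bounds do not determine the remaining $(\log n)^{o(1)}$ factor in the ratio. Our lower bounds also rely on negative terms, so they do not settle the restriction of MAX-F to $Neg=\emptyset$.
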